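# The Price of Reweighting in Robust Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling can be protected from reward poisoning by sampling from a pseudo-posterior built on weighted least squares. For $d$-dimensional linear contextual bandits with horizon $T$ and attack budget $C$, Xu, Wang and Singh (2024) obtain regret $\tilde O(d^{3/2}\sqrt T+d^{3/2}C)$ in this way. We determine how far this bound can be improved. No choice of weights, center, prior precision or variance inflation lowers the corruption term below $\tilde\Omega(d^{3/2}C)$, even if all earlier weights are revised in every round. A different Gaussian pseudo-posterior, which uses the algorithm's own sampling noise as an instrumental variable, has regret $\tilde O(d^{3/2}\sqrt T+dC)$ with one linear maximization per round. Up to logarithms, neither term can be improved by any Thompson-type algorithm that learns from its own plays.

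## 1 Introduction

Thompson sampling draws a reward parameter and plays the arm that is best for the draw. It needs only one linear maximization per round, whereas maximizing an upper confidence bound over a large arm set can be NP-hard (Dani et al., 2008).

Xu et al. (2024) make the method robust to an attacker who alters rewards after seeing the chosen arm. Their linear algorithm uses the weighted ridge estimator of He et al. (2022). Its guarantee leaves two gaps:

- **Cost of a known budget:** The corruption term is $\tilde O(d^{3/2}C)$, while the general lower bound is $\Omega(dC)$.
- **Tolerance of an unknown budget:** The regret stays at $\tilde O(d^{3/2}\sqrt T)$ for $C\le\sqrt T$. At that level of regret, the known impossibility result only begins at $C\approx\sqrt{dT}$.

Either gap could come from the analysis, from the weights, or from sampling itself.

**This work.** We show that both gaps come from reweighting. Theorem 4.1 is a lower bound for every reweighted pseudo-posterior. Theorem 5.1 gives a Gaussian sampler outside that class which gains the missing factor $\sqrt d$. Theorem 5.2 shows that its attack-free term is also optimal among samplers.

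| Class | Optimal worst-case regret | Largest $C$ allowing regret $\tilde O(d^{3/2}\sqrt T)$ |
|---|---|---|
| Reweighted samplers | $\tilde\Theta(d^{3/2}\sqrt T+d^{3/2}C)$ | $\tilde\Theta(\sqrt T)$ |
| All samplers | $\tilde\Theta(d^{3/2}\sqrt T+dC)$ | $\tilde\Theta(\sqrt{dT})$ |

The table applies, for example, to more than $3^d$ arms, $T=d^a$ with fixed $a\ge10$, and $1\le C\le T/(6d^4)$. The upper bounds in the first row are those of Xu et al., and the $\Omega(dC)$ bound was known.

## 2 Related Work

**Robust Linear Bandits:** Bogunovic et al. (2021) prove the $\Omega(dC)$ lower bound. He et al. (2022) attain $\tilde O(d\sqrt T+dC)$ with weighted regression and upper confidence bounds, and they prove the impossibility result for unknown $C$. Tani and Futami (2026) extend this approach to heavy-tailed noise. These methods maximize a nonlinear index over the arms. Liu et al. (2024) and Di and Gu (2026) obtain a $dC$ term for adversarial linear bandits on a fixed arm set. We know of no earlier Thompson-type algorithm with a $dC$ term for changing contexts.

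**Limits of Linear Thompson Sampling:** The rate $\tilde O(d^{3/2}\sqrt T)$ is due to Agrawal and Goyal (2013). Abeille and Lazaric (2017) rederive it from convexity of the optimal value, a viewpoint we use. Hamidi and Bayati (2020) show that the uninflated posterior can fail, and Jaiswal et al. (2026) give lower bounds for tempered posteriors. Neither considers poisoning.

The rate $\tilde O(d\sqrt T)$ is possible by using unplayed contexts (Zhang, 2022) or when the arm set is fixed (Gopalan, 2026). Gopalan also uses a reflection and a Gaussian comparison similar to our Lemma B.3. The proof of Theorem 5.2 combines Hamidi and Bayati's idea of aligning an arm with the estimation error and the hidden spike used in oracle lower bounds for convex bodies (Brieden et al., 2001).

**Randomization as an Instrument:** The learner's randomization has been used to handle noncompliance and confounding (Kallus, 2018; Krishnamurthy et al., 2018). There the instrument is the chosen arm or its centered context. Ours is the Gaussian perturbation of the parameter, which also determines the covariance update. Lattimore and György (2023) use Gaussian draws in a related way to learn curvature in convex bandits.

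## 3 Preliminaries

### 3.1 Linear Contextual Bandits under Poisoning

In round $t\le T$ the environment offers contexts $x_1(t),\dots,x_N(t)$ in the unit ball of $\mathbb R^d$. The agent plays an arm, whose context we write as $x_t$. The clean reward is $r_t^o=x_t^\top\mu+\epsilon_t$, where $\|\mu\|\le1$ and $\epsilon_t$ is 1-sub-Gaussian given everything that precedes it. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_i x_i(t)^\top\mu-x_t^\top\mu\Big).$$
Contexts may depend on $\mu$ and on everything in earlier rounds, but not on the agent's current random draw.

After seeing the draw, the arm and $r_t^o$, the attacker chooses $c_t$. The agent observes $r_t=r_t^o+c_t$. The budget constraint $\sum_t|c_t|\le C$ holds on every path.

### 3.2 Samplers and Reweighted Samplers

The agent's *record* consists of its earlier draws, its played arms and their contexts, and its observed rewards. The agent may also know $d,N,T$ and $C$.

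**Definition 3.1 (Sampler).** A sampler draws $\theta_t\in\mathbb R^d$ from any distribution determined by its record. It plays $\arg\max_i x_i(t)^\top\theta_t$, breaking ties toward the smallest index.

**Definition 3.2 (Reweighted Sampler).** A sampler is reweighted if, for some fixed $\Pi\succ0$,
$$\theta_t=m_t+\xi_tP_t^{-1/2}g_t,\qquad P_t=\lambda_t\Pi+\sum_{s<t}w_{t,s}x_sx_s^\top\succ0 .$$
Here $g_t\sim\mathcal N(0,I_d)$ and $\xi_t>0$ are independent given the record. The center $m_t$, the numbers $\lambda_t,w_{t,s}\ge0$ and the law of $\xi_t$ are arbitrary functions of the record.

This class contains the linear algorithm of Xu et al. under every tuning. It also contains discounting, restarts, residual-dependent weights, Student-$t$ sampling, and Laplace approximations for convex robust losses. Any robust estimator may serve as the center.

### 3.3 The General Lower Bound

**Fact 3.3** (after Bogunovic et al., 2021, and He et al., 2022). *Let $N\ge d\ge2$ and $C>0$. Every algorithm has expected regret at least $(d-1)C/4$ on some attack-free instance, or at least $(T-2C)/8$ on some instance with budget $C$.*

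To see this, offer the basis vectors $e_0,\dots,e_{d-1}$ with $\mu=e_0/4$. If the first alternative fails, some arm $j\ge1$ is played at most $2C$ times with probability at least $1/2$. On that event the attacker can disguise the parameter $e_0/4+e_j/2$ as $\mu$, and every play of another arm costs at least $1/4$.

## 4 A Lower Bound for Reweighted Pseudo-Posteriors

The construction uses contexts with two parts of equal length. One part is a single coordinate, where a reward is cheap to hide because each coordinate is played rarely. The other is spread over many coordinates, where sampling noise is costly because the maximization adds it up. A scalar weight gives both parts the same total precision. The sampler must therefore explore the first too little or the second too much.

**Theorem 4.1.** *Let $d\ge3$, let $1\le\ell\le(d-1)/2$ be an integer, and let $N\ge2^{\ell+1}+1$, $C\ge1$ and $T\ge12d\sqrt\ell\,C$. For every reweighted sampler, at least one of the following holds:*

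1. *On some instance with no attack,* $\displaystyle \mathbb E\mathcal R(T)\ge\frac{d\sqrt\ell\,C}{4000\sqrt{\ln(T/C)}}$.
2. *On some instance with attack budget $C$,* $\displaystyle \mathbb E\mathcal R(T)\ge\frac{T}{100\,d^2\sqrt\ell}$.

*This is true for any fixed i.i.d. noise law, including zero noise.*

**Proof Sketch:** From the current pseudo-posterior we build two menus of contexts. A *wide* menu punishes exploration, and a *narrow* menu contains an arm that may be secretly optimal. The form of $P_t$ implies that a sampler which rarely explores on the wide menu also rarely explores on the narrow one. The environment offers the wide menu exactly when the sampler is likely enough to explore on it. Each such exploration costs the attacker only $O(1/(d\sqrt\ell))$ on average. Appendix A gives the proof.

**When the learner knows $C$:** Suppose $T\ge12d^3\ell C$. Applying the theorem to the first $\lceil12d^3\ell C\rceil$ rounds gives worst-case regret $\Omega(dC\sqrt{\ell/\ln d})$. In particular, for $N\ge2^d$ and $T\ge6d^4C$, every reweighted sampler has worst-case regret
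$$\Omega\big(d^{3/2}C/\sqrt{\ln d}\big).$$
This matches the corruption term of Xu et al. up to logarithms.

**When the learner does not know $C$:** Take $\ell=\lfloor(d-1)/2\rfloor$ and $T$ large. If the attack-free regret is always $\tilde O(d^{3/2}\sqrt T)$, the first alternative fails for some $C=\tilde O(\sqrt T)$. That budget then forces regret $\Omega(T/d^{5/2})$, which is linear in $T$.

## 5 An Optimal Sampler without Reweighting

Weighted least squares multiplies the equation $r_t\approx x_t^\top\mu$ by $w_tx_t$ and sums over rounds. We multiply it by the Gaussian vector $g_t$ that produced the action. Given $\delta\in(0,1)$ and a robustness level $\bar C\ge0$, set
$$\Lambda=\ln\frac{20dT}{\delta},\qquad B=2\sqrt\Lambda,\qquad\lambda=8\sqrt{dT\Lambda},\qquad v=3\lambda+2\bar C\sqrt\Lambda .$$

> **Algorithm 1: Instrumented Thompson Sampling**
>
> Set $M_1=\lambda I_d$ and $f_1=0$. For $t=1,\dots,T$:
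> 1. Draw $g_t\sim\mathcal N(0,I_d)$ and set $\theta_t=M_t^{-1}(f_t+vg_t)$. If $M_t$ is singular, set $\theta_t=0$.
> 2. Play $\arg\max_ix_i(t)^\top\theta_t$. Let $\bar r_t$ be the observed reward clipped to $[-B,B]$.
> 3. Set $M_{t+1}=M_t+g_tx_t^\top$ and $f_{t+1}=f_t+g_t\bar r_t$.

The pseudo-posterior is $\mathcal N\big(M_t^{-1}f_t,\ v^2(M_t^\top M_t)^{-1}\big)$. Its precision contains cross terms that Definition 3.2 does not allow. By the Sherman–Morrison formula, a round takes $O(d^2)$ operations and one linear maximization.

**Theorem 5.1.** *For any number of arms and any attack with budget $C\le\bar C$, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$\mathcal R(T)\le\big(24\,d^{3/2}\sqrt T+2d\bar C\big)\sqrt\Lambda\,\ln(14T).$$

**Proof Sketch:** A corruption moves $f_t$ along $g_t$. These directions are nearly orthogonal, so the attacker cannot align them, and $\|M_t\mu-f_t\|=\tilde O(\sqrt{dT}+\bar C)$. Convexity bounds the regret of a round by $2v\,x_t^\top M_t^{-1}g_t$ plus a martingale difference. The quantity $x_t^\top M_t^{-1}g_t$ is nearly the increase in $\ln\det M_t$, so it sums to $O(d\ln T)$. Although $M_t$ is not symmetric, monotonicity of the maximizer keeps it far from singular. Appendix B gives the proof.

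The first term cannot be improved by a sampler.

**Theorem 5.2.** *Let $d\ge256\ln(20T)$, $T\ge d^3$ and $N>3^d$. For every sampler there is an attack-free instance with standard Gaussian noise on which*
$$\mathbb E\mathcal R(T)\ge\frac{d^{3/2}\sqrt T}{2000\sqrt{\ln(20T)}}.$$

**When the learner knows $C$:** Setting $\bar C=C$ gives regret $\tilde O(d^{3/2}\sqrt T+dC)$. Theorem 5.2 and Fact 3.3 match the two terms.

**When the learner does not know $C$:** Setting $\bar C=\sqrt{dT}$ gives regret $\tilde O(d^{3/2}\sqrt T)$ for every $C\le\sqrt{dT}$. By Fact 3.3, any algorithm with this attack-free regret suffers linear regret at some budget $\tilde O(\sqrt{dT})$. Thus the threshold $\sqrt T$ of Xu et al. is optimal for reweighted samplers, but it is a factor $\sqrt d$ below what sampling can achieve.

## 6 Conclusion and Limitation

Reweighting costs robust Thompson sampling a factor $\tilde\Theta(\sqrt d)$ in its corruption term, and an instrumented pseudo-posterior removes that factor.

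Both new lower bounds use adaptive contexts, and the full factor needs exponentially many arms. The known-budget bound needs a long horizon. Theorem 5.2 does not cover algorithms that learn from unplayed contexts. We do not match logarithmic factors, and we do not address the multi-armed algorithm of Xu et al.

## 7 Reproducibility

The results are theoretical, and no simulations were run. The appendices contain complete proofs. Appendix C states the concentration and covering facts they use.

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Work in an orthonormal eigenbasis $e_0,\dots,e_{d-1}$ of $\Pi$, ordered by nonincreasing eigenvalue. Put $k=\lfloor(d-1)/2\rfloor$, so that $d/4\le k\le d/2$. Let
$$J=\{1,\dots,k\},\qquad K=\{k+1,\dots,2k\},\qquad U=\operatorname{span}\{e_i:i\in K\}.$$
Define
$$L=\sqrt{2\ln(T/C)},\qquad\kappa=\frac1{40L},\qquad n=k\lfloor2\sqrt\ell\,C\rfloor,\qquad q=\frac{2n}T .$$
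Then $k\sqrt\ell\,C\le n\le2k\sqrt\ell\,C$ and $C/T\le q\le1/6$.

**Definition A.1 (Admissible Context).** A vector is admissible if it is a multiple of $e_0$, or if it equals $\alpha(e_j+u)$ with $\alpha\in\mathbb R$, $j\in J$, $u\in U$ and $\|u\|\le1$. In the second case, $j$ is its *tag*.

Fix a round in which all earlier contexts were admissible, and drop the subscript $t$. Choose $j\in J$ maximizing $P_{jj}$, and set
$$\sigma=P_{jj}^{-1/2},\qquad z=Pe_j/P_{jj},\qquad\sigma_i=\sqrt{(P^{-1})_{ii}}.$$
Let $S\subset K$ index the $\ell$ smallest of the entries $P_{ii}$, $i\in K$. Choose $\tau\in\{\pm1\}$ with $\tau z^\top m\le0$. Ties in these choices are resolved by a fixed rule.

**Lemma A.2.** *The following hold.*

- *(a) Given $\xi$, the coordinate $\theta_0=e_0^\top\theta$ is independent of the other coordinates.*
- *(b) $z=e_j+u$ for some $u\in U$ with $\|u\|\le1$, and $z^\top P^{-1}z=\sigma^2$.*
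- *(c) $\sum_{i\in S}\sigma_i\ge\ell\sigma$.*

Define two menus, each padded to $N$ arms by repeating its safe arm.

- The **wide menu** has safe arm $\kappa e_0$ and risky arms $\pm(e_h+u)/(2\sqrt\ell)$. Here $u$ ranges over the vectors with entries $\pm\ell^{-1/2}$ on $S$ and zero elsewhere. The tag $h$ starts at 1 and advances cyclically through $J$ after each risky play on a wide menu.
- The **narrow menu**, with label $(j,\tau)$, has safe arm $e_0/4$ and risky arm $\tau z/2$.

All these contexts are admissible and have norm at most one, so the construction continues inductively. Let $p^{\rm w}$ and $p^{\rm n}$ be the probabilities, given the record, that the sampler would choose a risky arm from the respective menus.

**Lemma A.3.** $p^{\rm n}\le2p^{\rm w}+C/T$.

The environment offers the wide menu if $p^{\rm w}\ge q$, and the narrow menu otherwise. This rule depends only on the record. By Lemma A.3, $p^{\rm n}\le3q$ in every narrow round.

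**The instances.** All instances use this rule. The *reference instance* has $\mu=e_0/2$ and no attack. For $j\in J$ and $\tau\in\{\pm1\}$, *instance $(j,\tau)$* has $\mu=(e_0+\tau e_j)/2$. Its attacker uses $c_t=-\tau e_j^\top x_t/2$ until this would exceed the budget, and then stops permanently.

Run all instances with the same random seeds and noise. In the reference run, call $j$ *hidden* at round $t$ if
$$\tfrac12\sum_{s<t}|e_j^\top x_s|\le C.$$
If $j$ is hidden at round $t$, then by induction both instances $(j,\pm1)$ have the same record as the reference run before that round. They therefore have the same menu and action in that round.

All counts below refer to the reference run. Let $F$ be the number of risky plays on wide menus.

**Case 1: $\mathbb EF\ge n/8$.** Each such play costs $\kappa/2$ in the reference instance. Its expected regret is at least
$$\frac{\kappa n}{16}\ge\frac{d\sqrt\ell\,C}{2560L},$$
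which gives the first alternative.

**Case 2: $\mathbb EF<n/8$.** Let $W$ be the number of wide rounds. Since $q\,\mathbb EW\le\mathbb EF$, we have $\mathbb EW<T/16$. By Markov's inequality, the event $\mathcal G=\{F\le n,\ W\le T/2\}$ has probability at least $3/4$.

Let $A$ count the narrow rounds whose label $(j,\tau)$ has $j$ hidden. Let $Y$ count the risky plays among those rounds. Whether a round is counted in $A$ is determined before its draw, so $\mathbb EY\le3q\,\mathbb EA$.

On $\mathcal G$, each tag is used in at most $n/k\le2\sqrt\ell\,C$ risky wide plays. Each adds $1/(4\sqrt\ell)$ to the sum in the definition of hidden, for a total of at most $C/2$. A risky narrow play adds $1/4$ to the sum for its own tag and nothing to the others.

Hence, on $\mathcal G$, a tag that stops being hidden must have received more than $2C$ risky narrow plays while hidden, which gives $Y>2C$. If all tags stay hidden, then $A\ge T/2$. In both cases $\mathbf 1_{\mathcal G}\le2A/T+Y/(2C)$. Taking expectations,
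$$\frac34\le\Big(\frac2T+\frac{3q}{2C}\Big)\mathbb EA\le\frac{8k\sqrt\ell}{T}\,\mathbb EA .$$

Consider a round counted in $A$, with label $(j,\tau)$, in which the safe arm is played. The same play occurs in instance $(j,\tau)$, where the risky arm has mean $1/4$ and the safe arm has mean $1/8$. The expected regrets of the $2k$ attacked instances therefore sum to at least
$$\frac{\mathbb E[A-Y]}8\ge\frac{\mathbb EA}{16}\ge\frac{3T}{512\,k\sqrt\ell}.$$
One of them is at least $3T/(1024k^2\sqrt\ell)\ge T/(100d^2\sqrt\ell)$. ∎

### A.2 Proof of Lemma A.2

(a) The matrix $\Pi$ is diagonal, and every admissible vector is parallel or orthogonal to $e_0$. So $P$ and $P^{-1}$ are block diagonal with respect to $e_0$ and its orthogonal complement. Given $\xi$, the vector $\theta$ is Gaussian, and independence follows.

(b) Write each earlier tagged context as $\alpha_s(e_{j_s}+u_s)$, and let $a_s=w_s\alpha_s^2\ge0$. Then
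$$Pe_j=\lambda\Pi_{jj}e_j+\sum_{s:j_s=j}a_s(e_j+u_s),\qquad P_{jj}=\lambda\Pi_{jj}+\sum_{s:j_s=j}a_s .$$
Thus $z-e_j$ is a convex combination of $0$ and the vectors $u_s$. Also $z^\top P^{-1}z=e_j^\top Pe_j/P_{jj}^2=\sigma^2$.

(c) By the ordering of the eigenvalues of $\Pi$,
$$\sum_{i\in K}P_{ii}=\lambda\sum_{i\in K}\Pi_{ii}+\sum_sa_s\|u_s\|^2\le\lambda\sum_{i\in J}\Pi_{ii}+\sum_sa_s=\sum_{i\in J}P_{ii}\le\frac k{\sigma^2}.$$
The average of $P_{ii}$ over $S$ is therefore at most $\sigma^{-2}$. Cauchy–Schwarz gives $\sigma_i\ge P_{ii}^{-1/2}$. The claim follows because $y\mapsto y^{-1/2}$ is convex and decreasing. ∎

### A.3 Proof of Lemma A.3

Condition on $\xi$ and $\theta_0$. By Lemma A.2(a), conditioning on $\theta_0$ leaves the law of the other coordinates unchanged.

Suppose first that $\theta_0\ge2L\xi\sigma$. A risky play on the narrow menu requires $\tau z^\top\theta\ge\theta_0/2\ge L\xi\sigma$. By Lemma A.2(b) and the choice of $\tau$, the variable $\tau z^\top\theta$ is Gaussian with nonpositive mean and standard deviation $\xi\sigma$. So this play has probability at most $e^{-L^2/2}=C/T$.

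Suppose instead that $\theta_0<2L\xi\sigma$. The safe arm of the wide menu then scores less than $\xi\sigma/20$. Its best risky arm scores
$$\frac1{2\sqrt\ell}\Big(|\theta_h|+\frac1{\sqrt\ell}\sum_{i\in S}|\theta_i|\Big)\ge\frac1{2\ell}\sum_{i\in S}|\theta_i|.$$
Whatever the mean of $\theta_i$, bounding its density gives $\Pr(|\theta_i|<\xi\sigma_i/2)\le(2\pi)^{-1/2}<2/5$. Hence
$$H=\frac{\sum_{i\in S}\sigma_i\mathbf 1\{|\theta_i|\ge\xi\sigma_i/2\}}{\sum_{i\in S}\sigma_i}\in[0,1]$$
has mean at least $3/5$, which implies $\Pr(H\ge1/5)\ge1/2$. On that event Lemma A.2(c) gives $\sum_{i\in S}|\theta_i|\ge\xi\ell\sigma/10$, so a risky arm is played.

Averaging the two cases gives
$$p^{\rm n}\le\Pr(\theta_0<2L\xi\sigma)+C/T\le2p^{\rm w}+C/T.\qquad∎$$

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

The claimed bound equals $vd\ln(14T)$. If $T<2\Lambda$, then $\mathcal R(T)\le2T\le v$. So assume $T\ge2\Lambda$.

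Let $\mathcal E$ be the event that every $\epsilon_t$ and every coordinate of every $g_t$ has absolute value at most $\sqrt{2\Lambda}$. A union bound gives $\Pr(\mathcal E^c)\le\delta/5$. On $\mathcal E$, for all $t$,
$$\|g_t\|\le\sqrt{2d\Lambda},\qquad\|M_t\|_{\rm op}\le\lambda+T\sqrt{2d\Lambda}\le2\lambda\sqrt T.\tag{1}$$

The first two lemmas control the estimation error and the conditioning of $M_t$.

**Lemma B.1.** *On $\mathcal E$, outside an event of probability $\delta/4$, we have $\|M_t\mu-f_t\|\le3v/4$ for all $t\le T$.*

**Lemma B.2.** *On $\mathcal E$, outside an event of probability $\delta/20$, we have $\sigma_{\min}(M_t)\ge\lambda/2$ for all $t\le T+1$.*

When $M_t$ is invertible, define
$$\phi_t(g)=\max_ix_i(t)^\top M_t^{-1}(f_t+vg),\qquad\bar\phi_t=\mathbb E_{g\sim\mathcal N(0,I_d)}\phi_t(g),\qquad y_t=x_t^\top M_t^{-1}g_t .$$

**Lemma B.3.** *If $M_t$ is invertible and $\|M_t\mu-f_t\|\le3v/4$, the regret of round $t$ is at most $2vy_t+2(\bar\phi_t-\phi_t(g_t))$.*

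Let $D_t=\bar\phi_t-\phi_t(g_t)$ if $\sigma_{\min}(M_t)\ge\lambda/2$, and let $D_t=0$ otherwise. In the first case $\phi_t$ is $(2v/\lambda)$-Lipschitz and is determined before $g_t$ is drawn. By Lemmas C.1 and C.2, outside an event of probability $e^{-\Lambda}\le\delta/20$,
$$\sum_tD_t\le\frac{2v}\lambda\sqrt{2T\Lambda}\le\frac v2 .$$

The failure probabilities sum to less than $\delta$. Assume that no failure occurs. Then $|y_t|\le2\|g_t\|/\lambda\le(8T)^{-1/2}$.

The matrix determinant lemma gives $\det M_{t+1}=(1+y_t)\det M_t$. Using (1) and the inequality $y\le\ln(1+y)+y^2$ for $|y|\le1/2$,
$$\sum_ty_t\le\ln\frac{\det M_{T+1}}{\lambda^d}+\frac18\le d\ln(2\sqrt T)+\frac18 .$$
Summing Lemma B.3 over rounds gives
$$\mathcal R(T)\le vd\ln(4T)+\tfrac54v\le vd\ln(14T).\qquad∎$$

### B.2 Proof of Lemma B.1

On $\mathcal E$ we have $|r_t^o|\le1+\sqrt{2\Lambda}\le B$, because $\Lambda\ge\ln20$. So $c_t'=\bar r_t-r_t^o$ satisfies $|c_t'|\le\min\{|c_t|,2B\}$. The update rule gives
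$$M_t\mu-f_t=\lambda\mu-\sum_{s<t}\epsilon_sg_s-\sum_{s<t}c_s'g_s.\tag{2}$$

*Noise.* Fix a coordinate $i$ and let $\eta=\sqrt{\Lambda/T}$, so that $\eta^2\le1/2$. Conditionally on the past,
$$\mathbb Ee^{\pm\eta\epsilon_sg_{s,i}}\le\mathbb Ee^{\eta^2g_{s,i}^2/2}=(1-\eta^2)^{-1/2}\le e^{\eta^2}.$$
By Lemma C.1, all partial sums in all coordinates have absolute value at most $2\sqrt{T\Lambda}$, except with probability $2de^{-\Lambda}\le\delta/10$. The noise term in (2) then has norm at most $2\sqrt{dT\Lambda}$.

*Corruption.* Fix $a\in\{-1,0,1\}^T$ with $p\ge1$ nonzero entries. Then $\sum_sa_sg_s\sim\mathcal N(0,pI_d)$. By Lemma C.2,
$$\Big\|\sum_sa_sg_s\Big\|\le\sqrt{pd}+p\sqrt{2\Lambda}\tag{3}$$
except with probability $e^{-p\Lambda}$. There are at most $(2T)^p$ such vectors. So (3) holds for all of them and all $p$, except with probability $\sum_{p\ge1}(\delta/10)^p\le\delta/9$. This event does not depend on how the attack is chosen.

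Now take $p=\min\{T,\lceil\bar C/(2B)\rceil\}$. The vector $(c_1',\dots,c_{t-1}',0,\dots,0)/(2B)$ lies in the polytope $\{a:\|a\|_\infty\le1,\ \|a\|_1\le p\}$. Its vertices are $\{-1,0,1\}$-vectors with at most $p$ nonzero entries. By convexity of the norm and $T\ge2\Lambda$,
$$\Big\|\sum_{s<t}c_s'g_s\Big\|\le2B\sqrt{Td}+(\bar C+2B)\sqrt{2\Lambda}\le8\sqrt{dT\Lambda}+\bar C\sqrt{2\Lambda}.$$

The three terms in (2) have total norm at most $18\sqrt{dT\Lambda}+\bar C\sqrt{2\Lambda}\le3v/4$. ∎

### B.3 Proof of Lemma B.2

Fix a unit vector $u$ and a round in which $M_t$ is invertible. Let $b=M_tu/\|M_tu\|$, and write $g_t=Gb+g^\perp$ with $g^\perp\perp b$. Given the past, the current contexts and $g^\perp$, the variable $G$ is standard normal. Moreover,
$$\theta_t=M_t^{-1}(f_t+vg^\perp)+\frac{vG}{\|M_tu\|}\,u .$$

Let $\psi(G)=x_t^\top u$, viewed as a function of $G$. If $x,x'$ are maximizers for $\theta,\theta'$, then $(x-x')^\top(\theta-\theta')\ge0$. Hence $\psi$ is nondecreasing, and $G\psi(G)\ge G\psi(0)$. It follows that
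$$\|M_{t+1}u\|\ge b^\top M_{t+1}u=\|M_tu\|+G\psi(G)\ge\|M_tu\|+\zeta_t(u),\tag{4}$$
where $\zeta_t(u)=G\psi(0)$. Put $\zeta_t(u)=0$ if $M_t$ is singular. Since $|\psi(0)|\le1$ and $\psi(0)$ does not depend on $G$, the variable $\zeta_t(u)$ is 1-sub-Gaussian given the past.

By Lemma C.3, the unit sphere has a $1/(8\sqrt T)$-net with at most $(1+16\sqrt T)^d\le e^{d\Lambda}$ points. For each net point, Lemma C.1 shows that all partial sums of $\zeta_t(u)$ are at least $-\lambda/4$, except with probability $e^{-2d\Lambda}$. The total failure probability is at most $e^{-d\Lambda}\le\delta/20$.

Outside this failure event, argue by induction on $\mathcal E$. If $M_1,\dots,M_t$ are invertible, (4) gives $\|M_{t+1}u\|\ge3\lambda/4$ at every net point. By (1), every unit vector $u$ then satisfies
$$\|M_{t+1}u\|\ge\frac{3\lambda}4-\frac{2\lambda\sqrt T}{8\sqrt T}=\frac\lambda2.$$
In particular $M_{t+1}$ is invertible, which completes the induction. ∎

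### B.4 Proof of Lemma B.3

Let $\hat\mu=M_t^{-1}f_t$ and $a=(M_t\mu-f_t)/v$. Then $\phi_t(a)$ is the optimal reward under $\mu$, and $\phi_t(-a)$ is the optimal reward under the reflected parameter $2\hat\mu-\mu$. The regret of $x_t$ under the reflected parameter is nonnegative. Adding it to the true regret gives
$$\phi_t(a)-x_t^\top\mu\le\phi_t(a)+\phi_t(-a)-2x_t^\top\hat\mu=\phi_t(a)+\phi_t(-a)-2\phi_t(g_t)+2vy_t .$$

Write $a=\|a\|u$ with $\|u\|=1$. Given the sign of $u^\top g$, a standard Gaussian vector $g$ has mean $\pm\sqrt{2/\pi}\,u$. Since $\phi_t$ is convex, Jensen's inequality gives
$$2\bar\phi_t\ge\phi_t\big(\sqrt{2/\pi}\,u\big)+\phi_t\big(-\sqrt{2/\pi}\,u\big)\ge\phi_t(a)+\phi_t(-a).$$
The last step holds because $s\mapsto\phi_t(su)+\phi_t(-su)$ is even and convex, and $\|a\|\le3/4<\sqrt{2/\pi}$. ∎

### B.5 Proof of Theorem 5.2

Set
$$\beta=\sqrt{\frac{\ln(20T)}d}\le\frac1{16},\qquad\rho=\frac d{\beta\sqrt{640T}}\le\frac12 .$$
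Let $\mathcal V$ be a 1-net of the unit sphere with at most $3^d$ points. Then $\max_{x\in\beta\mathcal V}x^\top\theta\ge\beta\|\theta\|/2$ for every $\theta$.

**A reference experiment.** Draw $\mu\sim\mathcal N(0,(\rho^2/d)I_d)$. Always offer $\beta\mathcal V$, padded by repetition to $N-1$ arms. Given the record before round $t$, and also given $\theta_t$, the law of $\mu$ is $\mathcal N(\hat\mu_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\frac d{\rho^2}I_d+\sum_{s<t}x_sx_s^\top,\qquad\hat\mu_t=\Sigma_t\sum_{s<t}x_sr_s .$$
Put $b_t=(\mu-\hat\mu_t)/(3\rho)$, and consider three events.

1. $\rho/2\le\|\mu\|\le2\rho$. By Chebyshev's inequality, this fails with probability at most $4/d$.
2. $\|\hat\mu_t\|\le\rho/8$ for all $t\le T$. The sequence $\hat\mu_t$ is a martingale, and
$$\mathbb E\|\hat\mu_T\|^2=\mathbb E\operatorname{tr}\big(\tfrac{\rho^2}dI_d-\Sigma_T\big)\le\frac{\rho^4}{d^2}T\beta^2=\frac{\rho^2}{640}.$$
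By Doob's inequality, the event fails with probability at most $1/10$.
3. $b_t^\top\theta_t\le\beta\|\theta_t\|/2$ for all $t\le T$. Given the record and $\theta_t$, the left side is a centered Gaussian with variance at most $\|\theta_t\|^2/(9d)$. So the event fails with probability at most $Te^{-9d\beta^2/8}\le1/20$.

All three hold together with probability at least $1/2$.

**The hard instance.** Add an $N$th arm, with context $b_t$ if $\|b_t\|\le1$ and context $0$ otherwise. Here $\hat\mu_t$ is computed from the record by the same formula. Use the same $\mu$, random seeds and noise as in the reference experiment.

On the three events, $\|\mu\|\le1$ and $\|b_t\|\le1$. By induction, the third event and the tie-breaking rule ensure that the new arm is never played, so the two runs coincide. Since $\|\hat\mu_t\|\le\|\mu\|/4$,
$$b_t^\top\mu\ge\frac{\|\mu\|^2}{4\rho}\ge\frac{\|\mu\|}8,\qquad x_t^\top\mu\le\beta\|\mu\|\le\frac{\|\mu\|}{16}.$$
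Every round therefore costs at least $\rho/32$. Averaging over $\mu$ shows that some fixed $\mu$ in the unit ball has expected regret at least $T\rho/64$, which exceeds the claimed bound. ∎

## C Inequalities

**Lemma C.1 (from Ville's inequality).** *Let $Z_1,\dots,Z_T$ be adapted, and suppose $\mathbb E[e^{\eta Z_t}\mid\text{past}]\le e^\gamma$ for some $\eta>0$ and $\gamma\ge0$. Then, for $w>0$,*
$$\Pr\Big(\exists t\le T:\ \sum_{s\le t}Z_s\ge\frac{\gamma T+w}\eta\Big)\le e^{-w}.$$
*In particular, if each $Z_t$ is conditionally $\sigma$-sub-Gaussian, some partial sum reaches $\sigma\sqrt{2Tw}$ with probability at most $e^{-w}$.*

**Lemma C.2 (Gaussian concentration; Boucheron et al., 2013, Theorems 5.5 and 5.6).** *If $\phi$ is $\sigma$-Lipschitz and $g\sim\mathcal N(0,I_d)$, then $\phi(g)-\mathbb E\phi(g)$ is $\sigma$-sub-Gaussian. In particular, $\Pr(\|g\|>\sqrt d+\sqrt{2w})\le e^{-w}$ for $w>0$.*

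**Lemma C.3 (Volume bound).** *For $\varepsilon>0$, the unit sphere of $\mathbb R^d$ contains an $\varepsilon$-net with at most $(1+2/\varepsilon)^d$ points.*
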